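# A Short Proof of Superlinear Convergence for Stochastic Adaptive BFGS

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Gao and Goldfarb showed that the stochastic adaptive BFGS method converges R-superlinearly, almost surely, when its sample sizes grow faster than geometrically. We give a short, self-contained proof under weaker assumptions. It consists of one linear convergence estimate, used twice. The first use shows that the iterates converge. The second is made in coordinates where the local condition number is arbitrarily close to one, and shows that the linear rate is arbitrarily small.

## 1. Introduction

Consider the stochastic optimization problem

$$\min_{x\in\mathbb R^n} F(x)=\mathbb E_\xi f(x,\xi). \tag{1}$$

The *stochastic adaptive BFGS* method (SA-BFGS) of Zhou et al. (2017) draws $m_k$ i.i.d. samples at iteration $k$ and takes one BFGS step on

$$F_k(x)=\frac1{m_k}\sum_{i=1}^{m_k}f(x,\xi_i), \tag{2}$$

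with a closed-form step size derived from self-concordance. Their main result (Theorem 5.3 there) is that if $m_k^{-1}\to0$ R-superlinearly, then the iterates converge R-superlinearly to the minimizer $x^*$ with probability one.

Their proof follows the classical route of Powell (1976) and Dennis & Moré (1974), which Gao & Goldfarb (2019) had adapted to this step size. It first establishes R-linear convergence and deduces $\sum_k\|x_k-x^*\|<\infty$. A second analysis of the BFGS matrices then shows that the steps approach Newton steps. Uniform laws from empirical process theory control the sampled gradients and Hessians.

For deterministic problems there is a more direct route, based on the potential function of Byrd & Nocedal (1989). Jin et al. (2024) developed it for exact line search, and Yu et al. (2025) for the adaptive step size. These are the arguments closest to ours, and we take from them the use of a weight matrix and of the arithmetic–geometric mean inequality. They obtain explicit rates, which we do not seek. To do so, they make separate estimates for the superlinear phase, with Hessian errors that are summed using the linear rate. In inexact settings, Xie et al. (2019) prove linear convergence of a noisy BFGS method to a neighborhood of $x^*$, and Bollapragada et al. (2016) prove R-superlinear convergence in expectation for subsampled Newton methods.

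Our observation is that the theorem needs no separate superlinear analysis. Suppose that the sampled Hessians near the iterates eventually lie between $\mu P$ and $P$, for some fixed $P\succ0$. We show that

$$\limsup_{k\to\infty}\,(F(x_k)-F(x^*))^{1/k}\le 1-\mu^2 .$$

Strong convexity supplies some $\mu>0$, so $x_k\to x^*$. Once this is known, $\mu$ can be taken arbitrarily close to $1$, and the theorem follows.

The proof uses neither the summability of $\|x_k-x^*\|$ nor the Dennis–Moré condition. It does not need the BFGS matrices to be bounded or the step sizes to converge. Its probabilistic part uses only second moments and the Borel–Cantelli lemma. We also drop the original hypothesis that the iterates stay in a compact set.

Section 2 lists the assumptions. Sections 3 and 4 each prove one elementary lemma, on sampling and on the step size respectively. Section 5 states and proves the theorem, and recovers the original results for fixed sample sizes. Section 6 contains closing remarks.

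## 2. Assumptions and Notation

Put $g_k(x)=\nabla F_k(x)$ and $G_k(x)=\nabla^2F_k(x)$. An omitted argument means $x=x_k$. The inverse Hessian approximation is $H_k$, its inverse is $B_k$, and $s_k=x_{k+1}-x_k$. Norms are Euclidean or operator norms, except for the Frobenius norm $\|\cdot\|_F$.

**Assumptions:**

1. For some $L\ge\ell>0$, we have $\ell I\preceq\nabla_x^2f(x,\xi)\preceq LI$ for all $x$ and $\xi$.

2. For every sample, $F_k$ is *standard self-concordant*: it is $C^3$, and $|\nabla^3F_k(x)[h,h,h]|\le2(h^TG_k(x)h)^{3/2}$ for all $x$ and $h$.

3. $|f(x^*,\xi)|$ and $\|\nabla_x f(x^*,\xi)\|$ are bounded uniformly in $\xi$.

The first two are those of Zhou et al. (2017). The third is implied by their Assumption 3, which requires such bounds on a compact set containing $x^*$ and all possible iterates. We do not need their Assumption 4.

By Assumption 1, $F-\frac\ell2\|\cdot\|^2$ is an average of convex functions. Hence $F$ is strongly convex, and

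$$\Delta_k:=F(x_k)-F(x^*)\ge\tfrac\ell2\|x_k-x^*\|^2. \tag{3}$$

A sequence $a_k\ge0$ converges to $0$ *R-superlinearly* if $a_k^{1/k}\to0$. In that case $\sum_k a_kr^{-k}<\infty$ for every $r>0$. An equivalent definition is that $a_k\le\nu_k$ for positive numbers with $\nu_{k+1}/\nu_k\to0$. Indeed, such a majorant has $\nu_k^{1/k}\to0$, and conversely one may take $\nu_k=(1/k+\sup_{j\ge k}a_j^{1/j})^k$.

## 3. Stochastic Framework

We need to control the sampled function values uniformly, but the sampled Hessians only at one point. Let $\mathcal D_k$ be the closed ball of radius $k^2$ about $x^*$, and set

$$\epsilon_k=\sup_{x\in\mathcal D_k}|F_k(x)-F(x)|,\qquad G_*=\mathbb E\,\nabla_x^2f(x^*,\xi)\succeq\ell I.$$

The following lemma is a standard covering argument.

**Lemma 3.1.** *If $m_k^{-1}\to0$ R-superlinearly, then almost surely $\epsilon_k^{1/k}\to0$ and $G_k(x^*)\to G_*$.*

*Proof.* By Assumptions 1 and 3, we have $|f|=O(k^4)$ and $\|\nabla_x f\|=O(k^2)$ on $\mathcal D_k$, uniformly in $\xi$. Fix $r\in(0,1)$, and choose an $r^k$-net $N_k\subseteq\mathcal D_k$ with $O(k^{2n}r^{-nk})$ points. Chebyshev's inequality and a union bound give

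$$\mathbb P\Big(\max_{x\in N_k}|F_k(x)-F(x)|>r^k\Big)=O\big(k^{2n+8}\,r^{-(n+2)k}\,m_k^{-1}\big),$$

which is summable. Since $F_k-F$ is $O(k^2)$-Lipschitz on $\mathcal D_k$, the Borel–Cantelli lemma gives $\epsilon_k=O(k^2r^k)$ almost surely. Taking $r=\frac12,\frac13,\dots$ proves the first claim. The second follows from

$$\mathbb E\sum_k\|G_k(x^*)-G_*\|_F^2\le n^2L^2\sum_km_k^{-1}<\infty.\qquad\square$$

## 4. Self-Concordant Functions and Adaptive Steps

For a direction $d$ with $g_k^Td<0$, define

$$\delta=\sqrt{d^TG_kd},\qquad \eta=-\frac{g_k^Td}{\delta},\qquad t=\frac{\eta}{\delta(1+\eta)}. \tag{4}$$

This $t$ is the adaptive step size $\alpha/(1+\alpha\delta)$ of Zhou et al. (2017), with $\alpha=\eta/\delta$. Parts (b) and (c) below are due to Gao & Goldfarb (2019, Theorems 6.2 and 6.3). We include a full proof.

**Lemma 4.1.** *Let $0<\beta<1$. The quantities in (4) satisfy:*

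*(a) $\|td\|\le\ell^{-1/2}$ and $\eta\le\ell^{-1/2}\|g_k\|$.*

*(b) $F_k(x_k+td)\le F_k(x_k)-\dfrac{\eta^2}{2(1+\eta)}$.*

*(c) If $\eta\le\beta/2$, then the Wolfe condition $g_k(x_k+td)^Td\ge\beta g_k^Td$ holds.*

*Proof.* Part (a) follows from $\delta\ge\sqrt\ell\,\|d\|$.

Let $\phi(\tau)=F_k(x_k+\tau d/\delta)$. Then $\phi'(0)=-\eta$ and $\phi''(0)=1$, and the step ends at $\bar\tau=\eta/(1+\eta)<1$. Self-concordance says that $(\phi'')^{-1/2}$ is $1$-Lipschitz. Thus $(1+\tau)^{-2}\le\phi''(\tau)\le(1-\tau)^{-2}$ on $[0,\bar\tau]$, and integration gives

$$\frac{\tau}{1+\tau}\le\phi'(\tau)+\eta\le\frac{\tau}{1-\tau}\le(1+\eta)\tau. \tag{5}$$

Integrating the upper bound over $[0,\bar\tau]$ gives (b). The lower bound gives $\phi'(\bar\tau)\ge-2\eta^2/(1+2\eta)\ge-2\eta^2$. When $\eta\le\beta/2$, this is at least $\beta\phi'(0)$, which is (c). $\square$

## 5. Stochastic Adaptive Methods

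### 5.1. Stochastic Adaptive BFGS

> **Algorithm 1** SA-BFGS (Zhou et al., 2017)
>
> **Input:** $x_0$, $H_0\succ0$, $\{m_k\}$, $0<\beta<1$.
>
> For $k=0,1,2,\dots$:
>
> 1. Draw $m_k$ i.i.d. samples and form $F_k$.
> 2. Set $d_k=-H_kg_k$, and compute $\eta_k,t_k$ from (4).
> 3. If $g_k(x_k+t_kd_k)^Td_k<\beta g_k^Td_k$, take a *gradient step*: reset $d_k=-g_k$, recompute $\eta_k,t_k$, and set $H_{k+1}=H_k$.
> 4. Otherwise, put $s_k=t_kd_k$ and $y_k=g_k(x_k+s_k)-g_k$, and set
> $$H_{k+1}=\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}.$$
> 5. Set $x_{k+1}=x_k+t_kd_k$.

The original pseudocode prints $d_k=g_k$ in step 3. We follow its accompanying text, which specifies a gradient descent step, and we take $\beta>0$, as usual in the Wolfe condition. If $g_k=0$, then (4) is undefined. In that case we leave $x_k$ and $H_k$ unchanged and put $\eta_k=0$; this does not count as a gradient step.

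In step 4 we have $y_k=A_ks_k$, where $A_k=\int_0^1G_k(x_k+\tau s_k)\,d\tau\succ0$. The update therefore preserves positive definiteness, and it has the familiar inverse form (Nocedal & Wright, 2006, Section 6.1)

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{6}$$

**Theorem 5.1.** *Let Assumptions 1–3 hold, and let $m_k^{-1}\to0$ R-superlinearly. Then, for any $x_0$ and $H_0\succ0$, the SA-BFGS iterates satisfy $\|x_k-x^*\|^{1/k}\to0$ almost surely.*

The proof first disposes of the gradient steps. It then establishes the linear estimate announced in the introduction, and applies it twice.

### 5.2. Proof of Superlinear Convergence

Fix a realization of the samples for which the conclusions of Lemma 3.1 hold. Everything in this subsection is deterministic. As in Zhou et al. (2017), we begin by showing that the Wolfe test is eventually passed.

**Lemma 5.2.** *We have $\eta_k\to0$. For all large $k$, the points $x_k,x_{k+1}$ lie in $\mathcal D_k$ and step $k$ is not a gradient step.*

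*Proof.* Lemma 4.1(a) gives $\|x_k-x^*\|=O(k)$, so $x_k,x_{k+1}\in\mathcal D_k$ for large $k$. For these $k$, Lemma 4.1(b) gives

$$\frac{\eta_k^2}{2(1+\eta_k)}\le\Delta_k-\Delta_{k+1}+2\epsilon_k .$$

The partial sums of the right side are bounded above, so $\eta_k\to0$.

At a gradient step, the rejected direction had $\eta>\beta/2$ by Lemma 4.1(c). Hence $\|g_k\|>\beta\sqrt\ell/2$ by Lemma 4.1(a). The direction $-g_k$ then has $\eta_k\ge\|g_k\|/\sqrt L>\frac\beta2\sqrt{\ell/L}$, which can happen only finitely often. $\square$

Let $T_k$ be the convex hull of $x_k$, $x_{k+1}$ and $x^*$. For $P\succ0$ and $0<\mu\le1$, consider the condition

$$\mu P\preceq G_k(x)\preceq P\quad\text{for all }x\in T_k. \tag{7}$$

We use the potential of Byrd & Nocedal (1989),

$$\psi_k=\operatorname{tr}(P^{-1}B_k)-\log\det(P^{-1}B_k),$$

which is positive because $\lambda>\log\lambda$ for $\lambda>0$. Inequality (8) below is a weak form of theirs; see also Ding et al. (2026, Lemma 2.3). Deterministic analogues of (9) appear in Jin et al. (2024) and Yu et al. (2025).

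**Lemma 5.3.** *Suppose that (7) holds and that step $k$ is not a gradient step. Then there is $c_k\in[0,1]$ such that*

$$c_k\ge\mu(1+\psi_{k+1}-\psi_k) \tag{8}$$

*and, with $q_k=1-\mu c_k/(1+\eta_k)\in[0,1]$,*

$$F_k(x_{k+1})-F_k(x^*)\le q_k\big(F_k(x_k)-F_k(x^*)\big). \tag{9}$$

*Proof.* If $g_k=0$, then $x_{k+1}=x_k$ minimizes $F_k$ and $\psi_{k+1}=\psi_k$, so $c_k=1$ works. Assume that $g_k\ne0$.

The change of variables $x\mapsto P^{1/2}x$ multiplies gradients by $P^{-1/2}$, and multiplies Hessians and $B_k$ by $P^{-1/2}$ on both sides. It preserves function values, $\eta_k$, formula (6), and the relation $B_ks_k=-t_kg_k$. We may therefore assume that $P=I$. Dropping the index on $B,s,y,g$, let

$$c_k=\frac{(g^Ts)^2}{\|g\|^2\|s\|^2}=\frac{(s^TBs)^2}{\|Bs\|^2\|s\|^2},\qquad z=\frac{\|Bs\|^2}{s^TBs}.$$

Since $y=A_ks$ with $\mu I\preceq A_k\preceq I$, we have $\|y\|^2\le y^Ts$ and $y^Ts\ge\mu\|s\|^2$. Now take the trace and determinant of (6), using $\det(I+UV^T)=\det(I+V^TU)$ for the rank-two correction:

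$$\operatorname{tr}B_{k+1}-\operatorname{tr}B_k=\frac{\|y\|^2}{y^Ts}-z\le1-z\le-\log z,$$

$$\frac{\det B_{k+1}}{\det B_k}=\frac{y^Ts}{s^TBs}\ge\frac{\mu\|s\|^2}{s^TBs}=\frac{\mu}{c_kz}.$$

Thus $\psi_{k+1}-\psi_k\le\log(c_k/\mu)\le c_k/\mu-1$, which is (8).

Next, (7) on the segment from $x_k$ to $x^*$ gives

$$F_k(x_k)-F_k(x^*)\le g^T(x_k-x^*)-\frac\mu2\|x_k-x^*\|^2\le\frac{\|g\|^2}{2\mu}.$$

Since $G_k\preceq I$, it follows that

$$\eta_k^2=\frac{(g^Ts)^2}{s^TG_ks}\ge c_k\|g\|^2\ge2\mu c_k\big(F_k(x_k)-F_k(x^*)\big).$$

Substituting this into Lemma 4.1(b) gives (9). $\square$

**Lemma 5.4.** *If (7) holds for all large $k$, with $P$ and $\mu$ fixed, then $\limsup_k\Delta_k^{1/k}\le1-\mu^2$.*

*Proof.* By Lemma 5.2, there is $K$ such that for $k\ge K$, Lemma 5.3 applies and $x_k,x_{k+1}\in\mathcal D_k$. Replacing $F_k$ by $F$ in (9) gives

$$\Delta_{k+1}\le q_k\Delta_k+4\epsilon_k . \tag{10}$$

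By (8),

$$q_k\le1-\mu c_k+\eta_k\le1-\mu^2+\mu^2(\psi_k-\psi_{k+1})+\eta_k .$$

Let $\bar q_k$ be the average of $q_K,\dots,q_{k-1}$. The potential terms telescope, $\psi_k>0$, and $\eta_k\to0$. Hence $\limsup_k\bar q_k\le1-\mu^2$.

To absorb the sampling error, fix $r>0$ and put $\Pi_k=\prod_{j=K}^{k-1}(q_j+r)\ge r^{k-K}$. Dividing (10) by $\Pi_{k+1}$ gives

$$\frac{\Delta_{k+1}}{\Pi_{k+1}}\le\frac{\Delta_k}{\Pi_k}+4\epsilon_k\,r^{K-k-1}.$$

The last term is summable because $\epsilon_k^{1/k}\to0$. So $\Delta_k/\Pi_k$ is bounded by some $C$, and the arithmetic–geometric mean inequality gives

$$\Delta_k\le C\,\Pi_k\le C(\bar q_k+r)^{k-K}.$$

Thus $\limsup_k\Delta_k^{1/k}\le1-\mu^2+r$ for every $r>0$. $\square$

*Proof of Theorem 5.1.* First apply Lemma 5.4 with $P=LI$ and $\mu=\ell/L$. This gives $\Delta_k\to0$, so $x_k\to x^*$ by (3).

Assumptions 1 and 2 give $|\nabla^3F_k(x)[h,h,h]|\le2L^{3/2}\|h\|^3$. By polarization, the third derivatives of the $F_k$ are uniformly bounded. The maps $G_k(\cdot)$ therefore have a common Lipschitz constant $M$ (compare Gao & Goldfarb, 2019, Theorem 6.7). Hence

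$$\sup_{x\in T_k}\|G_k(x)-G_*\|\le M\operatorname{diam}T_k+\|G_k(x^*)-G_*\|\to0.$$

Fix $\sigma\in(0,1)$. Since $G_*\succ0$, for all large $k$ we have $(1-\sigma)G_*\preceq G_k(x)\preceq(1+\sigma)G_*$ on $T_k$. Apply Lemma 5.4 again, now with $P=(1+\sigma)G_*$ and $\mu=(1-\sigma)/(1+\sigma)$:

$$\limsup_{k\to\infty}\Delta_k^{1/k}\le1-\Big(\frac{1-\sigma}{1+\sigma}\Big)^2 .$$

Letting $\sigma\to0$ gives $\Delta_k^{1/k}\to0$. By (3), $\|x_k-x^*\|^{1/k}\to0$. $\square$

### 5.3. Fixed Sample Sizes

Lemma 5.3 holds for every realization, whatever the sample sizes. It also yields the other two convergence results of Zhou et al. (2017), their Theorems 5.1 and 5.2. Here SA-GD is the method that always takes the gradient step, and we retain their hypothesis of bounded iterates.

**Corollary 5.5.** *Let Assumptions 1–3 hold, let $m_k=m$ for all $k$, and suppose that the iterates always lie in a fixed ball $\mathcal D$ about $x^*$. As $\varepsilon\to0$, one obtains $\mathbb E\Delta_k\le\varepsilon$ with $k=O(\log\varepsilon^{-1})$ and*

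- *$m=O(\varepsilon^{-2}\log\varepsilon^{-1})$ for SA-GD,*
- *$m=O(\varepsilon^{-2}(\log\varepsilon^{-1})^3)$ for SA-BFGS.*

*Proof.* On $\mathcal D$ we have uniform bounds $|f|\le b$ and $\|\nabla_x f\|\le\gamma$. Hoeffding's inequality gives $\mathbb P(|F_k(x)-F(x)|>\tau)\le2e^{-m\tau^2/(2b^2)}$ for each $x\in\mathcal D$. Apply it with $\tau^2=2b^2(n+1)(\log m)/m$ on a $1/m$-net of $O(m^n)$ points. The total failure probability is $O(1/m)$, so $e_k=\sup_{\mathcal D}|F_k-F|$ satisfies $\mathbb Ee_k=O(\sqrt{(\log m)/m})$.

Take $P=LI$ and $\mu=\ell/L$. Then (8) and (9) also hold at gradient steps, with $c_k=1$. Indeed, $\psi_{k+1}=\psi_k$, and the proof of (9) applies because rescaling leaves $s_k$ parallel to $g_k$. Since $\eta_k\le\gamma/\sqrt\ell$, every step satisfies

$$\Delta_{k+1}\le \exp(-ac_k)\Delta_k+4e_k,\qquad a=\frac{\mu}{1+\gamma/\sqrt\ell}.$$

For SA-GD we have $c_k=1$, so

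$$\mathbb E\Delta_k\le \exp(-ak)\Delta_0+O\big(\sqrt{(\log m)/m}\big).$$

For SA-BFGS, (8) gives $\sum_{j<k}c_j\ge\mu(k-\psi_0)$, so

$$\mathbb E\Delta_k\le \exp(-a\mu(k-\psi_0))\Delta_0+O\big(k\sqrt{(\log m)/m}\big).$$

The stated choices of $k$ and $m$ follow. $\square$

## 6. Discussion

R-superlinear convergence concerns the geometric mean of the contraction factors. It therefore requires the search directions to be good only on average, which is the information that (8) provides. This is why a linear estimate suffices. We close with three remarks.

1. **Variants.** Zhou et al. (2017) suggest omitting the Wolfe test in practice, and also suggest using $y_k=G_ks_k$. Theorem 5.1 covers both variants. Without the test there are no gradient steps to exclude. With the Hessian action, one takes $A_k=G_k$ in Lemma 5.3.

2. **Sample growth.** They ask whether the condition on $m_k$ can be weakened. For SA-BFGS in this generality, it cannot. Let $n=1$ and $f(x,\xi)=\frac12(x-\xi)^2$, with $\xi$ uniform on $\{-1,1\}$, so that $x^*=0$. Let $\bar\xi_k$ be the mean of the $k$-th sample. Then $g_k=x_k-\bar\xi_k$ and $s_k=-g_k/(1+|g_k|)$, so
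$$\bar\xi_k=x_k+\frac{s_k}{1-|s_k|}.$$
Almost sure R-superlinear convergence of $x_k$ thus forces $|\bar\xi_k|^{1/k}\to0$ in probability. On the other hand, $Z=m_k\bar\xi_k^2$ has $\mathbb EZ=1$ and $\mathbb EZ^2\le3$, so $\mathbb P(Z>\frac12)\ge\frac1{12}$ by the Cauchy–Schwarz inequality. These two facts are incompatible if $m_k\le C^k$ for some $C$ and infinitely many $k$.

3. **Explicit rates.** Like the original theorem, Theorem 5.1 is asymptotic. A stochastic counterpart of the explicit rates of Yu et al. (2025) would require tracking how quickly $\mu$ may approach $1$ along the iterates.
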